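\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}

\title{Coded Event-triggered Control of Strict-feedback Systems\\ over Corrupted Channels, with One Bit or None per Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coded event-triggered tracking for strict-feedback systems with unknown dynamics and unknown constant control directions. The encoder measures the state, and its link to the actuator substitutes, deletes and inserts symbols without any acknowledgment. On every time interval, the three kinds of errors may number $\rho_S$, $\rho_D$ and $\rho_I$ times the number of transmissions, plus an unknown constant which also bounds the number of symbols in transit. For any initial condition we require bounded signals, a tracking error within prescribed boundaries after a given time, and a positive minimum inter-event time, which may depend on the plant, the initial state and the channel. Ji, Ge and Zhao obtained these properties over an error-free link, with known control directions and known bounding functions. We obtain them with one bit per message and a counter as decoder whenever $2\rho_S+\rho_D+\rho_I<1$. For deterministic schemes whose decoder has no clock, this condition is necessary even with an infinite alphabet and perfect acknowledgments, and a one-symbol alphabet always fails. If the decoder has a timer, empty messages suffice and the exact condition becomes $\rho_D<1$. Neither design uses the error rates.
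\end{abstract}

\section{Introduction}

A networked actuator should receive few messages, and short ones, while the plant still meets its performance constraints. Event-triggered control reduces the number of messages \citep{tabuada,xing17}, and coding reduces their length \citep{kofman,xing19}. \citet{ji} combined the two for uncertain strict-feedback systems. In their scheme, a string of $m$ digits tells the actuator by how much to change the input. Their main theorem states that all signals are bounded, that the inter-event times have a positive lower bound, and that the tracking error lies within prescribed boundaries after a given time, whatever its initial value. They call the last requirement the Entry Capture Problem. The theorem assumes known control directions and known bounding functions for the nonlinearities. It also assumes that the actuator holds the exact initial input and receives every string intact. Two questions are left open.

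\begin{enumerate}[(i)]
\item \textbf{Error tolerance.} A decoder that adds up increments also adds up the errors of the channel, so an arbitrarily small loss rate can destroy boundedness (Section~\ref{sec:example}). How many wrong, missing and spurious symbols can a coded scheme tolerate?
\item \textbf{Message length.} The shortest strings in \citet{ji} have one bit. Can the messages be empty?
\end{enumerate}

Regarding the first question, event-triggered designs with prescribed performance now need very little knowledge of the plant \citep{zhang21}. In particular, \citet{hua} give a global low-complexity design with a one-bit-triggered input, and \citet{schaa} give an event-triggered funnel controller for unknown first-order systems. To our knowledge, these works do not treat a corrupted link. Losses without acknowledgment are treated by \citet{dolk} and \citet{garcia}, using real-valued packets and a model of the plant. \citet{saberi} study worst-case symbol errors on sliding windows, for state estimation of linear systems at a fixed symbol rate.

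Regarding the second question, \citet{khojasteh} stabilize a plant by the timing of empty messages. Their plant is scalar, linear, known and undisturbed, and every message is delivered and acknowledged. \citet{petri} stabilize nonlinear plants with two distinguishable spike trains per output, which amounts to one bit per event.

We answer both questions for the problem of \citet{ji}. The channel may substitute, delete and insert symbols at rates $\rho_S$, $\rho_D$ and $\rho_I$ per transmission, up to an unknown burst constant which also bounds the number of symbols in transit (Definition~\ref{def:channel}). The contributions are as follows.

\begin{enumerate}[(i)]
\item One bit per message gives all three conclusions of \citet{ji} whenever $2\rho_S+\rho_D+\rho_I<1$ (Theorem~\ref{thm:bit}). The design needs no bounding functions, control directions, derivatives of the reference, uncoded initial value, acknowledgments or channel parameters.
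\item If the decoder has a timer, empty messages give the same conclusions whenever $\rho_D<1$, for any finite insertion rate (Theorem~\ref{thm:pulse}). If the channel only deletes, then entry capture, boundedness of the state and input, and absence of Zeno behavior hold for every loss pattern that does not eventually delete all messages.
\item Both conditions are necessary for deterministic schemes, the first for decoders without a clock and the second for all decoders. A decoder without a clock also needs at least two symbols (Theorem~\ref{thm:converse}).
\end{enumerate}

As in \citet{ji}, the encoder measures the full state continuously, and the minimum inter-event time depends on the plant and the initial state. Here it depends on the channel as well. We do not claim fewer transmissions than their scheme over an error-free link.

Several ingredients come from earlier work. The adjustable boundaries are those of \citet{ji}, and the recursion of virtual controls follows \citet{bechlioulis}. Unknown directions are handled by oscillating gains, an idea of \citet{nussbaum} used in static form by \citet{berger}. Switching the input near a funnel boundary appears in \citet{liberzon}, and the use of the plant as an implicit feedback link in \citet{sahai}. The necessity proof adapts the classical coding argument that moves two transmitted words to a common received word; the weights $2,1,1$ are those of the insertion--deletion distance \citep{levenshtein}. The new elements are the trigger of Section~\ref{sec:trigger}, which keeps channel errors from accumulating, the decoder of Section~\ref{sec:pulse}, and the exact thresholds.

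\section{Problem Formulation and Preliminaries}

\subsection{Problem statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x_i=f_i(t,\bar x_i)+g_i(t,\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1,
\end{equation}
where $\bar x_i=[x_1,\dots,x_i]^T$ and $x=\bar x_n$. The tracking error is $e_1=y-y_d$. An encoder measures $x$ and the reference $y_d$, and sends one symbol at each of the times $t_1<t_2<\cdots$. A decoder at the actuator generates $u$ from what it receives and has no other information about the plant.

A time $T>0$ and boundaries $e_l,e_u$ are given. For every $x(0)$ we require:
\begin{enumerate}[label=(O\arabic*)]
\item the closed loop is defined for all $t\ge0$, with finitely many transmissions on bounded intervals, and $x$ and $u$ are bounded;
\item $-e_l(t)<e_1(t)<e_u(t)$ for all $t\ge T$ (entry capture); and
\item $\inf_j(t_{j+1}-t_j)>0$.
\end{enumerate}

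\begin{assumption}\label{as:ref}
The functions $y_d,e_l,e_u$ are bounded and globally Lipschitz, and $\inf_t(e_l+e_u)>0$.
\end{assumption}

\begin{assumption}\label{as:plant}
The functions $f_i,g_i$ are measurable in $t$ and continuous in $\bar x_i$. There are signs $\varsigma_i\in\{-1,1\}$ such that, for each compact $\mathcal K\subset\mathbb R^i$, both $f_i$ and $g_i$ are bounded on $[0,\infty)\times\mathcal K$ and $\varsigma_ig_i$ has a positive lower bound there. The functions, bounds and signs are unknown.
\end{assumption}

\begin{remark}
The assumptions of \citet{ji}, with the continuity of $g_i$ that is implicit there, imply Assumptions~\ref{as:ref}--\ref{as:plant}. The latter also admit bounded measurable disturbances in every equation.
\end{remark}

\subsection{Channel model}

The channel may replace a symbol by another one, delete it, or delay it. It may also insert symbols. Neither end is told of these actions, which may be chosen by an adversary who knows the whole system. Symbols that arrive together are processed one after another, in any order.

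An \emph{execution} on $[0,\omega)$ is a Carath\'eodory solution of the closed loop together with its transmissions and arrivals, of which there are finitely many on each compact subinterval. It is \emph{maximal} if it cannot be prolonged. Below, $J$ denotes any interval with compact closure in $[0,\omega)$, and $|J|$ is its length. Let $N(J)$ be the number of symbols sent in $J$, of which $S(J)$ are substituted and $D(J)$ are deleted. Let $I(J)$ be the number inserted in $J$, and $R(J)$ the total number of arrivals in $J$. An undeleted symbol is \emph{in transit} at time $t$ if it was sent at or before $t$ and arrives after $t$.

\begin{definition}\label{def:channel}
The channel has \emph{rates} $\rho_S,\rho_D,\rho_I\ge0$ if there is a \emph{burst constant} $B\ge0$ such that at most $B$ symbols are in transit at any time and, for all $J$,
\begin{equation}\label{eq:rates}
S(J)\le\rho_SN(J)+B,\qquad D(J)\le\rho_DN(J)+B,\qquad I(J)\le\rho_IN(J)+B.
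\end{equation}
We write $\rho=2\rho_S+\rho_D+\rho_I$.
\end{definition}

The symbols sent in $J$ that arrive after $J$ are all in transit when the last of them is sent, so there are at most $B$ of them. The same holds for those sent before $J$ that arrive in $J$. Therefore
\begin{equation}\label{eq:count}
(1-\rho_D)N(J)-2B\le R(J)\le(1+\rho_I)N(J)+2B.
\end{equation}
For the alphabet $\{-1,1\}$, let $\Sigma_{\rm in}(J)$ and $\Sigma_{\rm out}(J)$ be the sums of the symbols sent and received in $J$. In the same way,
\begin{equation}\label{eq:sum}
|\Sigma_{\rm out}(J)-\Sigma_{\rm in}(J)|\le2S(J)+D(J)+I(J)+2B\le\rho N(J)+6B.
\end{equation}

\begin{definition}
A decoder is \emph{clock-free} if $u(t)=\mathcal U(r(t))$, where $r(t)$ is the string received up to time $t$ and $\mathcal U$ is a fixed map from finite strings to $\mathbb R$.
\end{definition}

A clock-free decoder may have unlimited memory. The decoder of \citet{ji} is clock-free, if its initial value is regarded as a first, real-valued message.

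\section{Main Results: the Common Design}

Our two schemes share their virtual controls and their trigger. In both, $u=\gamma_nc$, where $\gamma_n>0$ is arbitrary and the integer $c(t)$ is held by the decoder. It is right-continuous and changes only at arrivals.

\subsection{Performance boundaries and virtual controls}

Following \citet{ji}, the encoder chooses bounded, globally Lipschitz functions $E_l,E_u$ such that
\[
\inf_t(E_l+E_u)>0,\qquad -E_l(0)<e_1(0)<E_u(0),\qquad (E_l,E_u)=(e_l,e_u)\ \text{on }[T,\infty).
\]
Their self-adjustable boundaries are one choice. Another is to add $\eta\max\{0,1-t/T\}$ to both $e_l$ and $e_u$, with $\eta$ large enough. Objective (O2) then follows from
\begin{equation}\label{eq:funnel}
-E_l(t)<e_1(t)<E_u(t),\qquad t\ge0.
\end{equation}

For $|v|<1$ let $z(v)=v/(1-v^2)$ and $h(v)=z(v)\cos z(v)$. With arbitrary gains $\gamma_i>0$, define recursively
\begin{equation}\label{eq:virtual}
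\begin{aligned}
&\alpha_0=y_d+\tfrac12(E_u-E_l),&&\psi_1=\tfrac12(E_u+E_l),\\
&\xi_i=(x_i-\alpha_{i-1})/\psi_i&&(1\le i\le n),\\
&\alpha_i=\gamma_ih(\xi_i),&&\psi_{i+1}=1+|x_{i+1}(0)-\alpha_i(0)|\quad(1\le i<n).
\end{aligned}
\end{equation}
The controller is defined where $|\xi_i|<1$ for all $i$, and executions are understood to stay in this open set. They start in it by construction. The inequality $|\xi_1|<1$ is exactly \eqref{eq:funnel}. From now on, $\xi=\xi_n$ and $\varsigma=\varsigma_n$.

\begin{lemma}\label{lem:reduction}
Under Assumptions~\ref{as:ref}--\ref{as:plant} there are positive constants $\mu<1$, $X$, $V$ and $C$, independent of the signal $c$ and of $\omega$, such that every execution satisfies $\|x\|\le X$ and $|\xi_i|\le\mu$ for $i<n$, and, almost everywhere,
\begin{align}
&|\dot\xi|\le V(1+|c|),\label{eq:speed}\\
&|c|\ge C\ \Longrightarrow\ \varsigma\sign(c)\,\dot\xi>1.\label{eq:dom}
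\end{align}
\end{lemma}

\begin{proof}
We show by induction on $i$ that $\alpha_{i-1}$, $\dot\alpha_{i-1}$ and $\bar x_i$ have bounds independent of $c$ and $\omega$. For $i=1$ this follows from Assumption~\ref{as:ref}, the choice of $E_l,E_u$, and $x_1=\alpha_0+\psi_1\xi_1$. Suppose that it holds for $i$. Then
\[
\dot\xi_i=p_i+q_ix_{i+1},\qquad p_i=\frac{f_i-\dot\alpha_{i-1}-\dot\psi_i\xi_i}{\psi_i},\qquad q_i=\frac{g_i}{\psi_i},
\]
and Assumption~\ref{as:plant} gives constants with $|p_i|\le\bar p_i$ and $0<\underline q_i\le\varsigma_iq_i\le\bar q_i$.

Let $i<n$. Since $x_{i+1}=\alpha_i+\psi_{i+1}\xi_{i+1}$ and $|\xi_{i+1}|<1$,
\[
|\dot\xi_i-q_i\gamma_ih(\xi_i)|\le A_i:=\bar p_i+\bar q_i\psi_{i+1}.
\]
Choose an integer $m$ with $(-1)^m=-\varsigma_i$, $m\pi>|z(\xi_i(0))|$ and $\underline q_i\gamma_im\pi>A_i$. Put $\mu_i=z^{-1}(m\pi)$, so that $h(\pm\mu_i)=\mp\varsigma_im\pi$. By continuity of $h$, we have $\dot\xi_i<0$ almost everywhere while $\xi_i$ is near $\mu_i$, and $\dot\xi_i>0$ while it is near $-\mu_i$. As $|\xi_i(0)|<\mu_i$, it follows that $|\xi_i|\le\mu_i<1$. Both $h$ and $h'$ are bounded on $[-\mu_i,\mu_i]$. This bounds, in turn, $\alpha_i$, $x_{i+1}$, $\dot\xi_i$ and $\dot\alpha_i=\gamma_ih'(\xi_i)\dot\xi_i$, and completes the induction.

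For $i=n$ we have $\dot\xi=p_n+q_n\gamma_nc$. Take $V=\max\{\bar p_n,\bar q_n\gamma_n\}$ and any $C$ with $\underline q_n\gamma_nC>\bar p_n+1$.
\end{proof}

\subsection{Event-triggered scheme}\label{sec:trigger}

Define the levels
\[
\theta=\frac{1+|\xi(0)|}{2}\in[\tfrac12,1),\qquad\theta_k=1-\frac{1-\theta}{k},\quad k=1,2,\dots
\]
The encoder is idle at $t=0$. When it is idle and $|\xi|$ reaches $\theta$, say at time $a$, it opens an \emph{episode} of sign $\epsilon=\sign\xi(a)$. When $\xi$ next reaches $0$, the episode is over and the encoder is idle again. The $k$th message of the episode is sent at the first time before its end, if there is one, at which
\begin{equation}\label{eq:trigger}
\zeta(t):=\epsilon\xi(t)+(t-a)=\theta_k.
\end{equation}
In particular, the first message is sent at time $a$. Nothing is sent while the encoder is idle.

The encoder keeps no copy of $u$, so there is no copy for channel errors to falsify. It reacts only to the motion of the plant. The next lemma collects what we need about this rule.

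\begin{lemma}\label{lem:trigger}
Every execution has the following properties.
\begin{enumerate}[(i)]
\item If an episode is open at time $t$ and has sent $k$ messages in $[a,t]$, then $|\xi(t)|+(t-a)<\theta_{k+1}<1$.
\item Let $\epsilon\in\{-1,1\}$. If $\epsilon\dot\xi>1$ almost everywhere on $(s,t)$, then all messages sent in $(s,t]$ belong to a single episode, and its sign is $\epsilon$.
\item Between two messages of different episodes, the total variation of $\xi$ is at least $\theta$.
\item If the message at $t_j$ is among the first $K$ of its episode and $|c|\le M$ on $(t_j,t_{j+1})$, then
\begin{equation}\label{eq:dwell}
t_{j+1}-t_j\ge t^*(K,M):=\frac{1-\theta}{K(K+1)\,[V(1+M)+1]}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) During the episode $\epsilon\xi=|\xi|$. The continuous function $\zeta$ starts at $\theta_1$ and has not reached $\theta_{k+1}$.

(ii) Suppose that a message at $t'\in(s,t]$ belongs to an episode of sign $-\epsilon$. If it is the first of that episode, then $-\epsilon\xi$ reaches $\theta$ from below at $t'$. Otherwise $\zeta$ reaches one of the levels from below at $t'$. Both are impossible, since the derivatives $-\epsilon\dot\xi$ and $-\epsilon\dot\xi+1$ are negative on $(s,t)$. So every such message has sign $\epsilon$. After the first of them, $\epsilon\xi$ is positive and increasing up to time $t$, and the episode does not end.

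(iii) Between the two messages, $\xi$ passes from $0$ to $\pm\theta$.

(iv) If the two messages are the $k$th and $(k+1)$th of one episode, then $\zeta$ increases by $(1-\theta)/(k(k+1))$ between them. Otherwise $\xi$ varies by at least $\theta\ge1-\theta$. By \eqref{eq:speed}, both $|\dot\zeta|$ and $|\dot\xi|$ are at most $V(1+M)+1$.
\end{proof}

\begin{lemma}\label{lem:close}
Consider a maximal execution on $[0,\omega)$ with $|c|\le M$.
\begin{enumerate}[(i)]
\item If $\omega=\infty$ or only finitely many messages are sent, then (O1), (O2) and \eqref{eq:funnel} hold.
\item If no episode has more than $K$ messages, then (O1)--(O3) and \eqref{eq:funnel} hold, with inter-event times at least $t^*(K,M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $\omega<\infty$ and that $k$ messages are sent in all. Lemma~\ref{lem:trigger}(i) gives $|\xi|\le\theta_{k+1}$. By Lemma~\ref{lem:reduction}, $|\xi_i|\le\mu$ for $i<n$, and $x$ and hence $\dot x$ are bounded. Thus $x$ has a limit at $\omega$ at which $|\xi_i|<1$ for all $i$. After any events at time $\omega$ are processed, Carath\'eodory's existence theorem prolongs the execution. This contradicts maximality. So $\omega=\infty$, and the conclusions follow from Lemma~\ref{lem:reduction} and $|\xi_1|<1$.

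(ii) Lemma~\ref{lem:trigger}(iv) gives the inter-event bound. If $\omega<\infty$, there are therefore finitely many messages, so (i) applies.
\end{proof}

It remains to design decoders that keep $c$ and the number of messages per episode bounded.

\section{Coded Event-triggered Control with One Bit}\label{sec:bit}

For $k\ge1$ let $\nu_k=(-1)^m$, where $m$ is the least nonnegative integer with $k\le2^{2^m}$. If $K=2^{2^m}$ with $m\ge1$, then at most $\sqrt K$ of the terms $\nu_1,\dots,\nu_K$ differ from $(-1)^m$. The code is
\begin{equation}\label{eq:code}
\begin{aligned}
&\text{encoder:}&&\text{the $k$th message of an episode of sign $\epsilon$ is }\epsilon\nu_k;\\
&\text{decoder:}&&c(t)=\Sigma_{\rm out}([0,t]).
\end{aligned}
\end{equation}
The decoder is the counter of a delta modulator, and it is clock-free.

\begin{theorem}\label{thm:bit}
Consider the system \eqref{eq:plant} under Assumptions~\ref{as:ref}--\ref{as:plant}, with the virtual controls \eqref{eq:virtual}, the trigger \eqref{eq:trigger} and the code \eqref{eq:code}. Let the channel have rates with
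\[
2\rho_S+\rho_D+\rho_I<1
\]
and any burst constant. Then, for every initial state, each maximal execution is defined on $[0,\infty)$ and has the following properties.
\begin{enumerate}[(i)]
\item The tracking error satisfies \eqref{eq:funnel}, and hence the entry capture property (O2).
\item The state, the virtual controls, the input and the number of messages per episode are bounded.
\item The inter-event times have a positive lower bound.
\end{enumerate}
The bounds depend on the channel only through $\rho$ and $B$.
\end{theorem}

\begin{proof}
Choose $K=2^{2^m}$, with $m\ge1$ and $(-1)^m=-\varsigma$, so large that $P=\sqrt K$ satisfies
\begin{equation}\label{eq:K}
(1-\rho)K>6P+2C+18B+4.
\end{equation}
Put $M=C+2P+6B+2$ and $w=\varsigma c$, with $w(0^-)=0$. If it is delivered intact, the $k$th message of an episode of sign $\epsilon$ adds $\varsigma\nu_k$ to $\epsilon w$. This number equals $-1$ for all but at most $P$ of the indices $k\le K$.

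\textbf{Step 1:} \emph{If no episode has sent more than $K$ messages by time $t$, then $|w(t)|\le M$.}

We may assume that $\epsilon w(t)\ge C$ for some sign $\epsilon$. Let $s\le t$ be the earliest time such that $\epsilon w\ge C$ on $J=[s,t]$. It exists because $w$ is a right-continuous step function, and $\epsilon w(s^-)<C$. By \eqref{eq:dom}, $\epsilon\dot\xi>1$ almost everywhere on $(s,t)$. By Lemma~\ref{lem:trigger}(ii), the messages in $(s,t]$ belong to one episode of sign $\epsilon$. At most one further message is sent at time $s$. Hence
\[
\epsilon\varsigma\,\Sigma_{\rm in}(J)\le-N(J)+2(P+1).
\]
Using \eqref{eq:sum} and $\rho<1$, we obtain
\[
\epsilon w(t)=\epsilon w(s^-)+\epsilon\varsigma\,\Sigma_{\rm out}(J)\le C-(1-\rho)N(J)+2P+2+6B\le M.
\]

\textbf{Step 2:} \emph{No episode sends $K$ messages.}

Otherwise, let $t$ be the first time at which some episode sends its $K$th message. Let $a$ be its opening time and $\epsilon$ its sign. Step~1 gives $|w|\le M$ on $[0,t]$. On the other hand, \eqref{eq:sum} with $J=[a,t]$ and \eqref{eq:K} give
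\[
\epsilon w(t)-\epsilon w(a^-)\le-K+2P+\rho K+6B<-2M,
\]
which is a contradiction.

Thus $|c|\le M$ throughout, and every episode has fewer than $K$ messages. Lemmas~\ref{lem:reduction} and~\ref{lem:close}(ii) complete the proof.
\end{proof}

\begin{remark}\label{rem:known}
If the sign $\varsigma$ is known, one may take $\nu_k=-\varsigma$ for all $k$. The proof then applies with $P=0$ and the least integer $K$ satisfying \eqref{eq:K}. It gives
\[
|u|\le\gamma_n(C+6B+2),\qquad\text{at most }\frac{2C+18B+4}{1-\rho}\text{ messages per episode.}
\]
This input bound does not deteriorate as $\rho$ approaches $1$.
\end{remark}

\section{Coded Event-triggered Control with Empty Messages}\label{sec:pulse}

We now keep the trigger \eqref{eq:trigger} but send identical pulses. The decoder stores a level $\ell\ge1$ and a polarity $\sigma\in\{-1,1\}$, both initially $1$, and applies $c=\sigma\ell$. At level $\ell$ it groups the arriving pulses into \emph{blocks} of $\ell$ pulses, and the blocks into \emph{frames} of $2\ell^2$ blocks. A block or frame ends when its last pulse arrives, and the next one begins at that moment; the first ones begin at $t=0$. A frame is \emph{short} if it lasts less than one time unit, and \emph{long} otherwise. The updates are
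\begin{equation}\label{eq:pulse}
\begin{aligned}
&\text{at the end of a block:}&&\sigma\leftarrow-\sigma;\\
&\text{at the end of a short frame:}&&\ell\leftarrow\ell+1;\\
&\text{at the end of a long frame:}&&\ell\leftarrow\max\{1,\ell-1\}.
\end{aligned}
\end{equation}
A timer that expires after one time unit is all the clock this decoder needs.

The mechanism is the following. A wrong polarity causes pulses until it is reversed, and a level that is too low causes short frames until it is raised. At a high level, the blocks are too long to be completed by spurious pulses alone. Every second reversal then has to wait for $\xi$ to travel a fixed distance, and the frames become long.

We state the result under two conditions that are weaker than Definition~\ref{def:channel} with $\rho_D<1$:
\begin{enumerate}[label=(C\arabic*)]
\item there is $\beta\ge1$ such that $R(J)\le\beta(N(J)+1)$ whenever $|J|\le1$;
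\item if infinitely many pulses are sent in $[0,\omega)$, then infinitely many arrive in $[0,\omega)$.
\end{enumerate}

\begin{theorem}\label{thm:pulse}
Consider the system \eqref{eq:plant} under Assumptions~\ref{as:ref}--\ref{as:plant}, with the virtual controls \eqref{eq:virtual}, the trigger \eqref{eq:trigger} and the decoder \eqref{eq:pulse}. For every initial state and each maximal execution, the following hold.
\begin{enumerate}[(i)]
\item Under (C1) and (C2), the properties (O1), (O2) and \eqref{eq:funnel} hold, the virtual controls are bounded, and
\[
|u|\le\gamma_nL,\qquad L=\lceil\max\{C,3\beta,4V\}\rceil.
\]
\item If the channel has rates with $\rho_D<1$, and any finite $\rho_I$ and $B$, then conclusions (i)--(iii) of Theorem~\ref{thm:bit} all hold on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Under (C1), the level never exceeds $L$.}

It suffices to show that no frame at level $L$ is short. Suppose that one is, and let one of its blocks begin at $\tau$ and end at $\tau'$. By (C1),
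\[
3\beta\le L\le R([\tau,\tau'])\le\beta\bigl(N([\tau,\tau'])+1\bigr).
\]
So at least two messages are sent in $[\tau,\tau']$. They are sent at distinct times, so $\tau<\tau'$ and one of them lies in $(\tau,\tau']$. On $(\tau,\tau')$ we have $c=\sigma L$ with $\sigma$ constant, and $L\ge C$. By \eqref{eq:dom} and Lemma~\ref{lem:trigger}(ii), this message belongs to an episode of sign $\varsigma\sigma$.

Consecutive blocks have opposite polarities, so they contain messages of different episodes. Split the frame into $L^2$ pairs of consecutive blocks. By Lemma~\ref{lem:trigger}(iii), $\xi$ varies by at least $1/2$ during each pair. By \eqref{eq:speed}, $|\dot\xi|\le2VL$ during the frame. The frame therefore lasts at least $L^2/(4VL)\ge1$, a contradiction.

\textbf{Step 2:} \emph{Under (C1), every $J$ satisfies}
\begin{equation}\label{eq:arrivals}
R(J)\le2L^3(2|J|+L+1).
\end{equation}

The pulses that arrive in $J$ belong to consecutive frames. All these frames, except possibly the first and the last, begin and end in $J$. At most $|J|$ of these inner frames are long. A short frame raises $\ell$ by one, a long frame lowers it by at most one, and $1\le\ell\le L$. Hence at most $|J|+L-1$ inner frames are short. There are thus at most $2|J|+L+1$ frames in all, each with at most $2L^3$ pulses.

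\textbf{Step 3:} \emph{Conclusion.}

If $\omega<\infty$, then \eqref{eq:arrivals} shows that finitely many pulses arrive in $[0,\omega)$. By (C2), finitely many are sent. Lemmas~\ref{lem:reduction} and~\ref{lem:close}(i), with $M=L$, give part (i).

In part (ii), the inequalities \eqref{eq:count} imply (C2), and also (C1) with $\beta=\max\{1+\rho_I,2B\}$. By Lemma~\ref{lem:trigger}(i), the messages of an episode lie in an interval of length at most one. By \eqref{eq:count} and \eqref{eq:arrivals}, their number is at most
\[
K=\left\lceil\frac{2L^3(L+3)+2B}{1-\rho_D}\right\rceil.
\]
Lemma~\ref{lem:close}(ii) completes the proof.
\end{proof}

Random losses contain arbitrarily long bursts, so they fall outside part (ii). They are covered by part (i).

\begin{corollary}\label{cor:random}
In the setting of Theorem~\ref{thm:pulse}, let each pulse be lost independently with probability $p<1$, and let there be no delay or insertion. Then (O1), (O2) and \eqref{eq:funnel} hold with probability one. The bounds on $x$ and $u$ are deterministic and independent of $p$.
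\end{corollary}

\begin{proof}
Condition (C1) holds with $\beta=1$. Almost surely an infinite sequence of independent trials contains infinitely many deliveries, which gives (C2).
\end{proof}

\begin{remark}[Delays]
Let $B\ge1$, and let $t^*$ be the inter-event bound obtained in Theorem~\ref{thm:bit} or Theorem~\ref{thm:pulse}(ii). If \eqref{eq:rates} holds and every delay is at most $t^*$, then the bound on the symbols in transit holds automatically. Indeed, suppose that $t_1,\dots,t_j$ are at least $t^*$ apart. Then at most one symbol is in transit at any time in $[0,t_{j+1})$. The bounds on $c$ and on the messages per episode did not use maximality, so they hold on this interval. Lemma~\ref{lem:trigger}(iv) gives $t_{j+1}-t_j\ge t^*$, and the claim follows by induction.
\end{remark}

\section{Limits of Coded Event-triggered Control}\label{sec:converse}

The conditions of the two theorems are already necessary for the test problem
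\begin{equation}\label{eq:test}
\dot y=d(t)+u,\qquad y(0)=0,\qquad y_d=2\sin t,\qquad e_l=e_u=1.
\end{equation}
Here $d=\vartheta\mathbf 1_{[\tau,\infty)}$ is a step with unknown height $\vartheta\ge0$ and unknown onset $\tau\ge0$. This problem satisfies Assumptions~\ref{as:ref}--\ref{as:plant}.

We allow any deterministic scheme, with any alphabet, finite or infinite. Whether and what the encoder sends at time $t$ may depend on $y$ on $[0,t]$ and on everything the channel has done before $t$. Perfect acknowledgments are thus allowed. Both ends may know the rates and the burst constant. A scheme \emph{survives} a class of channels if, for every step $d$ and every channel in the class, each maximal execution is defined on $[0,\infty)$, has an essentially bounded input, and satisfies $|y-y_d|<1$ for all large $t$. This is weaker than (O1)--(O2).

\begin{theorem}\label{thm:converse}
For the problem \eqref{eq:test} and deterministic schemes, the following hold.
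\begin{enumerate}[(i)]
\item If $2\rho_S+\rho_D+\rho_I\ge1$, no scheme with a clock-free decoder survives the delay-free channels with these rates and $B=7$.
\item No scheme with a clock-free decoder and a one-symbol alphabet survives the error-free channel.
\item If $\rho_D\ge1$, no scheme survives the channels with these rates, whatever its decoder.
\end{enumerate}
\end{theorem}

\begin{proof}
Every execution on $[0,\infty)$ with $|y-y_d|<1$ for large $t$ has two properties.
\begin{enumerate}[(a)]
\item The input is not eventually constant. Otherwise $y$ would be eventually affine and bounded, hence constant, and no constant is within distance $1$ of both $2$ and $-2$.
\item If $\vartheta>0$, then $u\le-\vartheta/2$ at arbitrarily late times. Otherwise $y\to\infty$.
\end{enumerate}

(i) Suppose that such a scheme survives. By lowering the rates, we may assume that $2\rho_S+\rho_D+\rho_I=1$. We construct an execution with $d=0$ and an unbounded input.

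\textbf{Step 1:} \emph{A schedule of errors.} Consider two partial executions $\mathcal X$ and $\mathcal Y$, each on its own time axis, whose decoders have received the same string. The following moves extend both and keep the received strings equal.
\begin{itemize}
\item[($S$)] Each encoder sends its next symbol, and both decoders receive that of $\mathcal X$. Then each sends another, and both decoders receive that of $\mathcal Y$.
\item[($D$)] Each encoder sends its next symbol, and both symbols are deleted.
\item[($I$)] The next symbol of $\mathcal X$ is delivered in $\mathcal X$ and inserted in $\mathcal Y$. Then the next symbol of $\mathcal Y$ is delivered in $\mathcal Y$ and inserted in $\mathcal X$.
\end{itemize}
In either execution, a move causes at most one error, which is of the type of the move. An $S$-move contains two transmissions, and the other moves contain one.

For $j=1,2,\dots$, let round $j$ consist of $\lfloor j\rho_Z\rfloor-\lfloor(j-1)\rho_Z\rfloor$ moves of each type $Z\in\{S,D,I\}$. Any $m$ consecutive rounds contain between $m\rho_Z-1$ and $m\rho_Z+1$ moves of type $Z$, and hence at least $m-4$ transmissions. If the scheduled events in an interval $J$ span $m$ consecutive rounds, then all these rounds but the first and last lie in $J$. So $N(J)\ge m-6$, and the number of errors of type $Z$ in $J$ is at most
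\[
m\rho_Z+1\le\rho_ZN(J)+7.
\]
A channel that follows the schedule is therefore admissible. It remains so if it is error-free before the schedule starts, or if it abandons the schedule at any point and is error-free afterwards.

The moves can always be carried out once a first event has taken place. To see this, continue a partial execution without errors. The scheme survives, so by (a) the encoder sends again, at a time strictly after the last event. By causality, the time and value of this symbol do not depend on what the channel does with it. If an insertion is due instead, we place it strictly between the last event and that time. In this way, all events of one execution occur at distinct times.

\textbf{Step 2:} \emph{Forcing large inputs.} Let $\mathcal X$ have $d=0$, and deliver its first symbol intact. We extend $\mathcal X$ along the schedule in stages $q=1,2,\dots$, each consisting of finitely many complete rounds.

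At the start of stage $q$, let $\tau$ be the time of the last event in $\mathcal X$. Let $\mathcal Y$ be a copy of $\mathcal X$ on $[0,\tau]$, with the disturbance $d=2q\,\mathbf 1_{[\tau,\infty)}$. Imagine running all the remaining rounds on the pair $(\mathcal X,\mathcal Y)$. Then $\mathcal Y$ becomes a maximal execution over an admissible channel, because its infinitely many transmission times either tend to infinity or accumulate. The scheme survives, so (b) applies to $\mathcal Y$. Hence, after finitely many rounds, the common received string has taken a value $r$ with $\mathcal U(r)\le-q$. End the stage with a round by which this has happened and at least one move has been made, and discard $\mathcal Y$.

The decoder is clock-free, so it applies the value $\mathcal U(r)$ in $\mathcal X$ as well. It does so for a positive time, since the events of $\mathcal X$ occur at distinct times. After all the stages, $\mathcal X$ is a maximal execution over an admissible channel, with $d=0$ and an input that is not essentially bounded. This is a contradiction.

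(ii) Here $u=\mathcal U(k)$, where $k$ is the number of symbols received. Suppose that the scheme survives, and take $d=0$. By (a), infinitely many symbols are sent, so each value $\mathcal U(k)$ with $k\ge1$ is applied for a positive time. Thus $\sup_k|\mathcal U(k)|<\infty$, which contradicts (b) for large $\vartheta$.

(iii) The channel may delete every symbol. The input is then the same for $d=0$ and $d=1$, and the two outputs differ by $t$. They cannot both be bounded.
\end{proof}

Theorems~\ref{thm:bit}--\ref{thm:converse} together give the following characterization.

\begin{corollary}
Fix the rates $\rho_S,\rho_D,\rho_I$. Consider deterministic schemes that must achieve (O1)--(O3) for all data satisfying Assumptions~\ref{as:ref}--\ref{as:plant}, all initial states and all channels with these rates.
\begin{enumerate}[(i)]
\item Such a scheme with a clock-free decoder exists if and only if $2\rho_S+\rho_D+\rho_I<1$. The smallest alphabet then has two symbols.
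\item Such a scheme with an unrestricted decoder exists if and only if $\rho_D<1$. One symbol then suffices.
\end{enumerate}
\end{corollary}

\begin{remark}
Definition~\ref{def:channel} counts errors in messages and not in seconds. No scheme can meet (O2) for all the plants \eqref{eq:test} if the link may be cut for a fixed time $\Delta>0$. If the cut starts at $\tau\ge T$, the plants with $d=0$ and $d=\vartheta\mathbf 1_{[\tau,\infty)}$ receive the same input up to $\tau+\Delta$. Their outputs then differ by $\vartheta\Delta$, which exceeds $2$ for large $\vartheta$.
\end{remark}

\section{Illustrative Example}\label{sec:example}

We compare the schemes analytically on \eqref{eq:test} with $|d|\le1$.

\textbf{(Case I: increment code.)} Suppose that, as in the decoding table of \citet{ji}, each codeword stands for one of finitely many nonzero increments. The encoder adds the increment to its copy $\hat u$, and the decoder adds it to $u$. Fix any $\rho_D>0$. Let the channel delete a positive increment whenever at least $\lceil1/\rho_D\rceil$ messages have been delivered since the start or the last deletion. This satisfies \eqref{eq:rates} with $B=1$.

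If (O1)--(O2) hold, then infinitely many messages are sent, by property (a) above. If $\hat u$ is bounded too, infinitely many of the increments are positive. Infinitely many are then deleted, so $\hat u-u\to\infty$, a contradiction. This code therefore cannot keep all its guarantees at any positive loss rate.

\textbf{(Case II: the present schemes.)} Take $E_l=E_u=1$ and $\gamma_1=5$. Then $\xi=e_1$ and $\dot\xi=d-2\cos t+5c$, so $\theta=1/2$, and we may take $C=1$ and $V=5$. Let $(\rho_S,\rho_D,\rho_I)=(0.2,0.3,0.1)$ and $B=1$, so that $\rho=0.8$. The one-bit scheme of Remark~\ref{rem:known} guarantees $|e_1|<1$, $|u|\le45$ and at most $120$ messages per episode. The worst-case estimate \eqref{eq:dwell} gives inter-event times above $6\times10^{-7}$.

If $\rho_S$ rises to $0.3$, then $\rho=1$. No deterministic scheme with a clock-free decoder then handles all step heights and burst constants, whereas Theorem~\ref{thm:pulse} still applies. Under independent losses with any probability $p<1$, Corollary~\ref{cor:random} gives $|e_1|<1$ and $|u|\le100$ almost surely, using empty messages.

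\section{Conclusion}

For strict-feedback systems with unknown dynamics and unknown constant control directions, entry capture, boundedness and a positive inter-event time can be kept over a link that substitutes, deletes and inserts symbols. Under the error model of Definition~\ref{def:channel}, and for deterministic schemes, a clock-free decoder needs exactly two symbols and the condition $2\rho_S+\rho_D+\rho_I<1$. A decoder with a timer needs one symbol and the condition $\rho_D<1$. We have not optimized the number of transmissions, and the least message rate at given error rates remains open.

\end{document}
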